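# Deep ReLU Networks Pay a Logarithm per Weight: Sharp Minimax Risk at Fixed Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network with $S$ bounded parameters can be learned from $n$ noisy examples with squared error $O(S\log n/n)$. The known minimax lower bound for a fixed deep architecture is only of order $S/n$. We close this gap and compute the leading constant. For any depth $L\ge2$ and any continuous positive input density on the cube, the minimax risk is $\frac23\sigma^2K\log n/n$ to leading order. Here $K$ counts the weights entering hidden layers, with each weight entering the last hidden layer counted as one third. Our upper and lower bounds on $K$ differ by at most three times the number of input and hidden units, so their ratio tends to one with the width. The lower bound uses a folding network to encode almost every weight in the positions of thin ridges that the data cannot locate. The upper bound determines the local entropy of the class, using the fact that a hidden ridge needs three cooperating neurons in the last layer.

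## 1 Introduction

Risk bounds for neural-network regression usually contain an estimation term proportional to the number of parameters times $\log n/n$ (Barron, 1994; Schmidt-Hieber, 2020; Ou & Bölcskei, 2024). The logarithm comes from covering the parameter space. The same argument gives a logarithm for linear regression, where it is spurious. Even tight covering numbers therefore leave a basic question open:

> *How much error must an estimator incur for each weight of a deep ReLU network?*

The closest result is due to Deng et al. (2026). For a fixed architecture with $S$ parameters and $N$ hidden neurons, they bound the least-squares risk by order $(S-N)\log n/n$. Under additional assumptions they prove an asymptotic minimax lower bound of order $(S-N)/n$. A logarithmic gap remains between the two. We show that the logarithm is necessary and find its coefficient.

**Informal version of Theorem 1.** Consider networks with bounded parameters, input dimension $m_0$, and hidden widths $m_1,\dots,m_L$. With noise variance $\sigma^2$, the minimax risk as $n\to\infty$ is

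$$
\frac{2\sigma^2}{3}\Bigl(m_0m_1+\dots+m_{L-2}m_{L-1}+\tfrac13m_{L-1}m_L\Bigr)\frac{\log n}{n},
$$

up to a relative error $O(1/\min_{\ell\ge1}m_\ell)$.

**Why does a logarithm appear?** Three neurons can cancel everywhere except near a level set:

$$
(z+\delta)_+-2z_++(z-\delta)_+=(\delta-|z|)_+ . \tag{1}
$$

This ridge has squared norm of order $\delta^3$. The same cubic law flattens the loss of overparameterized shallow networks (Zhou et al., 2021; Tsikouras et al., 2026). A ridge is hard to detect when $\delta\approx n^{-1/3}$, and each coordinate of its position then has about $n^{1/3}$ distinguishable values. Searching among that many alternatives costs $2\sigma^2\log(n^{1/3})/n$.

**Why is the last layer cheaper?** The three neurons in (1) use the same incoming weights, so only a third of those weights are free. Earlier layers need no such duplication, because they only shape the function $z$. The lower bound must make all their weights hard to estimate at once. The upper bound must rule out savings from a neuron that has different partners in different linear regions.

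**Summary of contributions.**

- *The logarithm is necessary.* The risk is of order $\sigma^2S\log n/n$, with universal constants.
- *The constant has a layerwise formula.* To leading order in the width, a weight contributes $2/9$ if it enters the last hidden layer and $2/3$ if it enters an earlier one.
- *Local entropy explains the formula.* We determine the local covering exponent of the class with the same precision.

## 2 Setup

**Networks.** Fix $d=m_0\ge1$, hidden widths $m_1,\dots,m_L$, and $B>0$. The class $\mathcal F$ consists of the functions on $[0,1]^d$ given by

$$
h_0=x,\qquad z_\ell=W_\ell h_{\ell-1}+b_\ell,\qquad h_\ell=(z_\ell)_+,\qquad f=a^\top h_L+b_{L+1},
$$

with all $S$ parameters in $[-B,B]$. These functions are uniformly bounded and uniformly Lipschitz.

**Data and risk.** We observe $n$ independent pairs with $X_i\sim P$ and $Y_i=f(X_i)+\sigma\xi_i$. Here $\sigma>0$, and $\xi_i$ is standard Gaussian and independent of $X_i$. The minimax risk over all estimators is

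$$
R_n=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_{L^2(P)}^2 .
$$

**Assumption 1.** We have $L\ge2$, $m_\ell\ge2$ for $1\le\ell<L$, and $m_L\ge3$. The law $P$ has a continuous positive density $p$ on $[0,1]^d$.

**Two weight counts.** Put $q_\ell=2\lfloor m_\ell/2\rfloor$ for $1\le \ell<L$ and $q_L=\lfloor m_L/3\rfloor$. Define

$$
K^+=\sum_{\ell=1}^{L-1}m_{\ell-1}m_\ell+\frac{m_{L-1}m_L}{3},\qquad
K^-=dq_1+\sum_{\ell=2}^{L}q_{\ell-1}(q_\ell-1).
$$

The first terms differ by at most $d$, and the $\ell$th terms by at most $2m_{\ell-1}+m_\ell$. Hence

$$
0\le K^+-K^-\le3(m_0+\dots+m_L). \tag{2}
$$

**Notation.** For functions, $\|\cdot\|$ is the Lebesgue $L^2$ norm on the cube, which is equivalent to the $L^2(P)$ norm. Write $\bar x=(1,x)$. A unit vector $u\in\mathbb R^{d+1}$ represents the affine form $u\cdot\bar x$, and $\operatorname{dist}(u,u')=\min_\pm|u\pm u'|$. Unless called universal, constants may depend on the architecture, $B$, $P$, and $\sigma$.

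## 3 Hidden weights cost a logarithm each

**Theorem 1 (Minimax risk).** Under Assumption 1,

$$
\frac23K^-\le\liminf_{n\to\infty}\frac{nR_n}{\sigma^2\log n}
\le\limsup_{n\to\infty}\frac{nR_n}{\sigma^2\log n}\le\frac23K^+ .
$$

*Proof.* See Appendices C and E.

Neither bound depends on $B$ or on the input density.

### 3.1 Proof sketch

**Upper bound: what must be located.** A vanishing fraction of the sample localizes $f$ to within $n^{-1/2}$, up to logarithms. The remaining error is small and Lipschitz, so it has negligible energy on any slab slightly thinner than $n^{-1/3}$. It therefore suffices to locate the kinks to that precision. For the first $L-1$ layers this takes $\frac13\log n$ nats per weight.

A last-layer kink has to be located precisely only where two other last-layer kinks are nearby. Reveal these neurons in random order. Each such location is already known with probability at least $2/3$, and Shearer's inequality gives the factor $1/3$. Bayesian averaging converts each nat into $2\sigma^2/n$ of risk.

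**Lower bound: why no part can be found first.** We build a network whose output is a sum of thin ridges with nearly equal energies. Their positions have at least $K^-$ degrees of freedom. This count alone is insufficient: a subset of ridges with too much energy for its degrees of freedom could be located separately. A symmetry of the construction prevents this. A truncated second-moment argument then shows that a posterior draw misses every ridge.

### 3.2 What parameter counting misses

**Corollary 1.** There are universal $c,C>0$ such that, under Assumption 1 and for all sufficiently large $n$,

$$
c\,\sigma^2S\frac{\log n}{n}\le R_n\le C\,\sigma^2S\frac{\log n}{n}.
$$

If all hidden widths equal $m$, both limits in Theorem 1 equal

$$
\tfrac23\bigl(dm+(L-\tfrac53)m^2\bigr)\bigl(1-O(1/m)\bigr),
$$

with a universal implied constant.

*Proof.* We have $K^+\le S\le12K^+$. For $\ell<L$ we have $q_\ell-1\ge m_\ell/3$, and if $m_L\ge6$ then $q_L-1\ge m_L/8$. If $m_L\le5$, the last term of $K^+$ is at most twice the preceding one. Thus $K^-\ge cK^+$. The second claim follows from (2). ∎

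The parameter count fixes the order of the risk but not its constant. For fixed $d$ and large $m$, the coefficient per parameter is $2/9$ at depth two and increases to $2/3$ with depth.

## 4 Local geometry of the class

**Theorem 2 (Local entropy).** Under Assumption 1 there is a constant $C$ such that the following hold as $\varepsilon\to0$, with $\Lambda=\log^2(1/\varepsilon)$.

1. Uniformly in $f_0\in\mathcal F$, the set $\{f\in\mathcal F:\|f-f_0\|\le\Lambda\varepsilon\}$ contains a $C\varepsilon$-net of size at most $\varepsilon^{-2K^+/3-o(1)}$.
2. The set $\{f\in\mathcal F:\|f\|\le C\varepsilon\}$ contains an $\varepsilon$-separated subset of size at least $\varepsilon^{-2K^-/3+o(1)}$.

*Proof.* See Appendices B and E.

For a linear model both exponents would be zero. The first part rests on a statement about one layer: each kink needs to be known only at the scale of its *second* nearest neighbor. Let $\mathbb B$ be the unit ball of $\mathbb R^d$.

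**Proposition 1 (Two kinks cannot hide a ridge).** Let $g$ be an affine function plus $\sum_{j=1}^mc_j|u_j\cdot\bar x|$, with unit $u_j$ and arbitrary real $c_j$. Let $r_j$ be the second smallest of the numbers $\operatorname{dist}(u_j,u_k)$, $k\ne j$, capped at $1$. Set $r_j=1$ if $m\le2$.

If $M\ge M_0(d,m)$ and $\operatorname{dist}(\tilde u_j,u_j)\le r_j/M$ for all $j$, then the $L^2(\frac12\mathbb B)$ distance from $g$ to

$$
\operatorname{span}\{\bar x_a,\ \operatorname{sign}(\tilde u_j\cdot\bar x)\,\bar x_a:\ 0\le a\le d,\ j\le m\}
$$

is at most $C(d,m)M^{-1/4}\|g\|_{L^2(\mathbb B)}$.

*Proof.* See Appendix B.2.

## 5 Folding exposes the earlier layers

Let $G=\mathbb Z_{q_1}\times\dots\times\mathbb Z_{q_L}$, with elements $e=(i_1,\dots,i_L)$, $0\le i_\ell<q_\ell$. In this section $\theta$ denotes the unrestricted hidden-layer parameters of a network with widths $q_1,\dots,q_L$. Neurons are numbered from zero.

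**Proposition 2 (Evenly spread degrees of freedom).** For every $t>0$ there are a ball $\Theta$ with center $\theta_0$ and disjoint slabs $U_e=\{x\in[0,1]^d:|x_1-s_e|<r_0\}$, $e\in G$, with $|s_e-\frac12|<t$, such that the following hold.

1. For $\theta\in\Theta$ and $x\in U_e$,
$$
z_{L,i_L}(x)=\alpha_e(\theta)\bigl(x_1-\Gamma_e(\theta)\cdot(1,x_2,\dots,x_d)\bigr),
$$
where $\alpha_e$ and $\Gamma_e$ are smooth. Moreover $\Gamma_e(\theta_0)=(s_e,0,\dots,0)$, and $|\alpha_e(\theta_0)|>0$ does not depend on $e$.
2. Outside the slabs with $i_L=j$, the function $|z_{L,j}|$ is bounded away from zero, uniformly on $\Theta$.
3. For every $E\subseteq G$, the derivative of $(\Gamma_e)_{e\in E}$ at $\theta_0$ has rank at least $K^-|E|/|G|$.

*Proof.* See Appendix D.

Applying (1) to each $z_{L,j}$ puts one ridge in each slab. The third property says that any fraction of the ridges carries at least that fraction of the $K^-$ degrees of freedom.

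## 6 Conclusion and limitations

Deep ReLU networks of fixed size cannot be learned uniformly at the rate $1/n$, even with bounded weights. Almost every weight contributes a logarithm, with an explicit coefficient.

The constant is determined only up to the additive gap (2), and we do not prove that the normalized risk converges. The result is asymptotic in $n$ for a fixed architecture, so it does not decide whether logarithms are needed for smoothness classes approximated by growing networks. The hard targets depend on $n$. The estimator is not computationally efficient, and we do not know whether least squares attains the same constant.

## A Related work

**Capacity and minimax bounds.** Bartlett et al. (2019) give nearly tight VC bounds. Ou & Bölcskei (2024) and Deng et al. (2026) give tight global covering numbers. Minimax rates depend on local entropy (Le Cam, 1973; Birgé, 1983), which global entropy does not determine for a finite-dimensional class. The lower bounds of Klusowski & Barron (2017) and Schmidt-Hieber (2020) concern norm balls and smoothness classes rather than a fixed architecture.

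**Free-knot splines.** Shen et al. (2020) show that the risk of univariate splines with unrestricted coefficients changes from order $\log\log n/n$ to $\log n/n$ once the knots can form a spike. For continuous linear splines this takes three knots. Proposition 1 is a multivariate counterpart of that observation. Their work does not address depth or leading constants.

**Techniques.** The price of $2\log(\text{number of locations})$ is classical in sparse estimation (Donoho & Johnstone, 1994). Our second-moment argument follows the approach used for all-or-nothing transitions (Niles-Weed & Zadik, 2020), with one truncation per ridge. Folding networks come from Montúfar et al. (2014) and Telgarsky (2016). We cover simplices by the ellipsoids of Dikin (1967), in the spirit of Bárány & Larman (1988). The estimator is a localized progressive mixture (Yang & Barron, 1999; Catoni, 2004).

## B The local entropy upper bound

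### B.1 Preliminaries

We use two published results. Shannon entropy is denoted by $\mathsf H$.

- **(E1)** A semialgebraic subset of $[-1,1]^k$ of dimension at most $D$ contains a $w$-net of size at most $Cw^{-D}$ for $0<w\le1$. The constant depends only on $k$ and on the number and degrees of the defining polynomials (Yomdin & Comte, 2004, Chapter 5).
- **(E2)** Let $I=(I_b)_b$ be a finite family of discrete random variables. If a random index set $\mathcal K$ contains each $b$ with probability at least $\mu$, then $\sum_A\mathbb P(\mathcal K=A)\,\mathsf H(I_A)\ge\mu\,\mathsf H(I)$ (Shearer's inequality; Chung et al., 1986).

**Lemma B.1 (Affine functions).** Let $\varphi\not\equiv0$ be affine on a convex body $Q$ of dimension at most $d$. For $s\le1/2$, the set $\{|\varphi|\le s\sup_Q|\varphi|\}$ has relative volume at most $4ds$. Consequently, $\sup_Q\varphi^2$ is at most $C(d)$ times the average of $\varphi^2$ over any subset of relative volume at least $1/2$.

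*Proof.* Assume $\varphi$ is nonconstant and $\sup_Q|\varphi|=\varphi(x^*)=1$. The cone from $x^*$ over a section $\{\varphi=\tau\}$ lies in $Q$. So, for a uniform point of $Q$, the density of $\varphi$ at $\tau\le1/2$ is at most $d/(1-\tau)\le2d$. Integrate over $|\tau|\le s$. For the consequence, take $s=1/(16d)$. ∎

**Lemma B.2 (Thin slabs).** Let $g$ be bounded by $C_0$ and $C_0$-Lipschitz on the cube. If $\Sigma$ is the part of the cube within distance $t$ of a hyperplane, then $\int_\Sigma g^2\le C(d,C_0)\,t\,\|g\|^{4/3}$.

*Proof.* Choose a coordinate in which the unit normal has magnitude at least $d^{-1/2}$. Each unit segment in that direction meets $\Sigma$ in length at most $2t\sqrt d$. On such a segment, $\int g^2\ge\sup|g|^3/(8C_0)$. Integrate over the segments and apply Jensen's inequality to the power $2/3$. ∎

### B.2 Proof of Proposition 1

Normalize $\|g\|_{L^2(\mathbb B)}=1$. Terms with $r_j=0$ already lie in the span.

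**Grouping.** For the other indices, let $s_j$ be the distance to the nearest other form, capped at $1$. If $s_j\le r_j/\sqrt M$, pair $j$ with that neighbor. Every third form is then at least $r_j/2$ from both, and its distances to the two are within a factor of two. Hence the pairs are disjoint for large $M$. Each unpaired index forms its own group.

For a pair, take a member $j$ that caused the pairing and put $r=r_j$. For a single index $j$, put $r=s_j$. Write $u=u_j$ and $\tilde u=\tilde u_j$. In both cases, after changing signs:

- $\tilde u$ and all forms in the group lie within $r/\sqrt M$ of $u$;
- all other forms have distance at least $r$ from $u$.

Let $g_*$ be the group's contribution to $g$, and let $v=\sum c_ku_k$, summed over the group. Outside the slab $\Sigma=\{x\in\mathbb B:|u\cdot\bar x|\le2r/\sqrt M\}$, we have $g_*=\operatorname{sign}(\tilde u\cdot\bar x)\,v\cdot\bar x$. If $\Sigma$ misses $\frac12\mathbb B$, this group causes no error. Otherwise $|\Sigma|\le Cr/\sqrt M$, and it suffices to prove

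$$
|v\cdot\bar x|+|g_*|\le Cr^{-1/2}\quad\text{on }\Sigma. \tag{3}
$$

**Slicing.** For large $M$, the hyperplane $u\cdot\bar x=0$ meets $0.8\,\mathbb B$ in a disc $\mathbb D$ of radius at least $1/2$. When $d=1$, this disc is a point with unit mass. Write $x=y+\tau\nu$, with $y$ in the hyperplane and $\nu$ its unit normal.

Restricting affine forms to $\mathbb D$ has kernel $\mathbb Ru$. Therefore, for unit $u'$,

$$
\sup_{y\in\mathbb D}|u'\cdot\bar y|\asymp\operatorname{dist}(u,u'). \tag{4}
$$

By (4) and Lemma B.1, there are $c_1=c_1(d,m)\in(0,0.2)$ and a set $\mathbb D'\subset\mathbb D$ of at least half the measure with the following property. For $y\in\mathbb D'$, no form outside the group vanishes on the segment $|\tau|<c_1r$.

For large $M$, the slab $\Sigma$ lies in $|\tau|\le c_1r/2$. On the two outer quarters of the segment, $g$ thus agrees with two affine functions of $\tau$ whose difference is $\pm2v\cdot\bar x$. It follows that

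$$
\sup_{|\tau|\le c_1r}|v\cdot\bar x|^2\le\frac Cr\int_{|\tau|<c_1r}g(y+\tau\nu)^2\,d\tau .
$$

Integrate over $\mathbb D'$ and apply Lemma B.1. This bounds $|v\cdot\bar x|$ by $Cr^{-1/2}$ on the cylinder over $\mathbb D$. Since $v\cdot\bar x$ is affine, the bound extends to $\Sigma$, proving (3) for a single index.

**Pairs.** Let the second member have form $u'$ and coefficient $c'$, and put $s=|u-u'|$. On $\mathbb D$ we have $v\cdot\bar y=c'u'\cdot\bar y$, so (4) gives $|c'|s\le Cr^{-1/2}$. Also,

$$
g_*-\operatorname{sign}(u\cdot\bar x)\,v\cdot\bar x
=c'\bigl(|u'\cdot\bar x|-\operatorname{sign}(u\cdot\bar x)\,u'\cdot\bar x\bigr).
$$

The right side vanishes unless the two forms differ in sign, and there $|u'\cdot\bar x|\le2s$. This proves (3). Each group has squared error at most $CM^{-1/2}$, and there are at most $m$ groups. ∎

### B.3 Proof of Theorem 2(1)

Fix parameters for each $f$ in the ball, and put

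$$
g=f-f_0,\qquad w=\varepsilon^{2/3}\Lambda^{-2},\qquad M=\Lambda^8,\qquad D=\sum_{\ell<L}m_{\ell-1}m_\ell .
$$

By Lemma B.2, every slab $\Sigma$ of width $O(w)$ satisfies

$$
\int_\Sigma g^2\le C\varepsilon^2\Lambda^{-2/3}. \tag{5}
$$

This includes sets $\{|u\cdot\bar x|\le Cw\}$ with $u$ a unit vector. Indeed, if such a set meets the cube, the linear part of $u$ has norm bounded below.

We describe $f$ by discrete labels. A label is *cheap* if, given the earlier ones, the logarithm of its number of values is polynomial in $\log\log(1/\varepsilon)$.

**Step 1: the first $L-1$ layers.** Fix a formal activation pattern $\pi$ for these layers. Under $\pi$, each of their preactivations is an affine form with coefficients polynomial in their parameters $\theta'$. Let $\mathsf u(\theta')$ list these forms over all $\pi$, with the nonzero ones normalized to unit length. Wherever all the listed signs are constant, the true activation pattern is constant.

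Let $v_j\in\mathbb R^{m_{L-1}+1}$ hold the weights and bias of last-layer neuron $j$. Under $\pi$ its preactivation is $(\Phi_\pi v_j)\cdot\bar x$, for a matrix $\Phi_\pi$ polynomial in $\theta'$. Set $t_{j\pi}=0$ if $|\Phi_\pi v_j|<\varepsilon$. Otherwise let $t_{j\pi}$ be the power of two with $t_{j\pi}\le|\Phi_\pi v_j|<2t_{j\pi}$. The array $t$ is cheap.

Let $\Pi_j$ be the orthogonal projector onto

$$
\bigl\{(\Phi_\pi v/t_{j\pi})_{\pi:\,t_{j\pi}>0}:\ v\in\mathbb R^{m_{L-1}+1}\bigr\}.
$$

For fixed $t$, the map $\theta'\mapsto(\mathsf u,\Pi_1,\dots,\Pi_{m_L})$ is bounded and semialgebraic. By quantifier elimination, its image has complexity bounded independently of $t$.

The map is unchanged when a neuron is rescaled positively and its outgoing weights are rescaled inversely. For layer $L-1$, this rescaling is absorbed in $v$. We may therefore give each neuron's vector of weights and bias norm $0$ or $1$. So the image has dimension at most $D$.

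Let $Z_0$ consist of $t$ and the nearest point of a $w$-net of the image. By (E1), $Z_0$ has at most $w^{-D-o(1)}$ values.

Put $u_{j\pi}=\Phi_\pi v_j/|\Phi_\pi v_j|$ when $t_{j\pi}>0$. The vector $(\Phi_\pi v_j/t_{j\pi})_\pi$ has blocks of norm between $1$ and $2$. After normalization it is within $O(w)$ of a unit sphere of dimension at most $m_{L-1}$ determined by $Z_0$. Hence there is a label $\chi_j$ such that

$$
\text{given }Z_0,\ \chi_j\text{ has }O(w^{-m_{L-1}})\text{ values and determines every }u_{j\pi}\text{ within }O(w). \tag{6}
$$

Remove slabs of width $O(w)$ around the nonzero forms recorded in $Z_0$, and cut along the kink hyperplanes of $f_0$. Triangulate what remains into $O(1)$ simplices determined by $Z_0$ and $f_0$. In the interior of each simplex, $f_0$ is affine and the pattern $\pi$ of $f$ is constant and known.

Delete there the neurons with $t_{j\pi}=0$. This changes $g$ by $O(\varepsilon)$ pointwise. The result $g^\circ$ has norm $O(\Lambda\varepsilon)$, and on each simplex it is an affine function plus $\sum_jc_{j\pi}|u_{j\pi}\cdot\bar x|$.

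**Step 2: a short list of ellipsoids.** Fix one simplex $\Delta$, with barycentric coordinates $\lambda_0,\dots,\lambda_d$. Discard the points within distance $w$ of its boundary. Put $\kappa=1/(2\sqrt{d+1})$ and classify the remaining points by the integers $\lfloor\log_{1+\kappa}\lambda_i\rfloor$. There are $O(\log^{d+1}(1/\varepsilon))$ classes. Choose a point $y$ in each, and define

$$
\mathcal E_y=\Bigl\{x:\sum_i\bigl(\lambda_i(x)/\lambda_i(y)-1\bigr)^2\le1\Bigr\}\subseteq\Delta .
$$

The concentric ellipsoid of half the size contains the class of $y$. Moreover $\mathcal E_y$ contains the ball of radius $w/\sqrt{d+1}$ about $y$. Thus $\mathcal E_y=y+T\mathbb B$, with $\|T\|\le C$ and $\|T^{-1}\|\le C/w$.

The function $g^\circ$ is affine on each of $O(1)$ convex cells $Q\subseteq\Delta$. Consider the part of $Q$ where $\lambda_i\le\Lambda^{-2}\sup_Q\lambda_i$ for some $i$. By both claims of Lemma B.1, it carries an $O(\Lambda^{-2})$ fraction of $\int_Q(g^\circ)^2$. The rest of $Q$ meets $O(\log^{d+1}\Lambda)$ classes.

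Combining this with (5), we obtain a list of $J=O(\log^{d+1}\Lambda)$ ellipsoids whose halves carry all but $O(\varepsilon^2)$ of $\int g^2$. This list is cheap.

**Step 3: the last layer inside an ellipsoid.** Fix an ellipsoid $b$ in the list and write $x=y+Tx'$. Neurons whose hyperplanes miss it are affine there. Give them, and the deleted neurons, a constant label $I_{jb}$. For the others, let $u_j'$ be the unit form in the coordinates $x'$, and define $r_j$ as in Proposition 1. If $r_j<1$, call the two nearest other neurons the *partners* of $j$ in $b$.

Let $\omega_j=w\,|T^{-\top}(u_j')_{\rm lin}|$, where the subscript denotes the linear part. It has three properties.

- The set $\{|u_j'\cdot\bar x'|\le\omega_j\}$ is the $w$-neighborhood of the hyperplane in the original coordinates.
- We have $|\omega_j-\omega_k|\le C\operatorname{dist}(u_j',u_k')$, because $\|T^{-1}\|\le C/w$.
- We have $cw\le\omega_j\le C$, and $\chi_j$ determines $u_j'$ within $C\omega_j$.

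For the last property, write $\bar x=\bar T\bar x'$, with $\|\bar T\|\le C$. Then $u'_j$ is the normalization of $\bar T^\top u_{j\pi}$. Since the hyperplane meets the cube, $\omega_j\asymp w/|\bar T^\top u_{j\pi}|$. Now use (6).

Let $\rho_j$ be the power of two with $\rho_j\le\max(r_j/M,\omega_j)<2\rho_j$. Let $I_{jb}$ be the point nearest to $u'_j$ in a fixed maximal $\rho_j$-separated set of unit forms. Call $j$ *fine* in $b$ if $\omega_j>r_j/M$.

Enlarge $Z_0$ to $Z$ by recording the list and, for each ellipsoid, the retained neurons, their partners, the numbers $\rho_j$, and which neurons are fine. These additions are cheap. Given $Z$, the following hold.

**(a)** *Given $\chi_j$, the label $I_{jb}$ has $O(1)$ values.* It lies within $C\rho_j$ of a known form.

**(b)** *Given $I_{kb}$ for either partner $k$, the label $I_{jb}$ has at most $(CM)^d$ values.* Indeed, $\operatorname{dist}(u'_j,u'_k)\le r_j\le2M\rho_j$, while $r_k\le2r_j$ and $\omega_k\le\omega_j+Cr_j$. Thus $\rho_k\le CM\rho_j$, and $I_{jb}$ is within $CM\rho_j$ of $I_{kb}$. If $r_j=1$, the same count holds without conditioning.

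**(c)** *Given all the $I_{jb}$, the function $g$ is within $O(\varepsilon)$ of a known linear space of dimension $O(J)$.*

To prove (c), apply Proposition 1 to $g^\circ$ in each ellipsoid. Use $\tilde u_j=u'_j$ for fine neurons and $\tilde u_j=I_{jb}$ for the others. The error on each half-ellipsoid is $O(M^{-1/4}\Lambda\varepsilon)=O(\varepsilon/\Lambda)$.

For a fine neuron, the signs of $u'_j\cdot\bar x'$ and $I_{jb}\cdot\bar x'$ agree, up to orientation, outside the known slab $\{|I_{jb}\cdot\bar x'|\le2\rho_j\}$. Since $\rho_j\le\omega_j$, the part of that slab in the ellipsoid is within $4w$ of the true hyperplane. Discard these slabs. By (5), this loses energy $O(J\varepsilon^2\Lambda^{-2/3})=o(\varepsilon^2)$.

Assign each remaining point to the first half-ellipsoid containing it, and use the approximation from that ellipsoid. Use zero elsewhere. The resulting function lies in a known space of dimension $O(J)$, which proves (c).

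**Step 4: counting.** By (c), for a large constant $C_1$, a $C_1\varepsilon$-separated subset of the ball has at most $(C\Lambda)^{O(J)}$ elements with given labels $(Z,I)$. Take a maximal such subset $\mathcal N$, which is a $C_1\varepsilon$-net, and let $f$ be uniform on it. Then

$$
\log|\mathcal N|\le D\log(1/w)+\mathsf H(I\mid Z)+o(\log(1/\varepsilon)).
$$

Condition on a value of $Z$, and write $I_j=(I_{jb})_b$. By (6) and (a),

$$
\mathsf H(I_j)\le m_{L-1}\log(1/w)+O(J+1).
$$

Order the last-layer neurons uniformly at random. Let $\mathcal K_j$ be the set of ellipsoids in which $j$ has no partners or is preceded by one of them. Each ellipsoid belongs to $\mathcal K_j$ with probability at least $2/3$. For every order, (b) gives

$$
\mathsf H\bigl(I_j\mid I_k,\ k\text{ before }j\bigr)\le\mathsf H(I_j)-\mathsf H\bigl((I_{jb})_{b\in\mathcal K_j}\bigr)+Jd\log(CM).
$$

By (E2), the average of the right side over orders is at most $\frac13\mathsf H(I_j)+Jd\log(CM)$. Summing with the chain rule gives

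$$
\log|\mathcal N|\le\bigl(D+\tfrac13m_{L-1}m_L\bigr)\log(1/w)+o(\log(1/\varepsilon)).
$$

Finally, $\log(1/w)=(\frac23+o(1))\log(1/\varepsilon)$. ∎

## C An estimator attaining the upper bound

Set $\varepsilon=n^{-1/2}$, $n_1=\lceil n/\log n\rceil$, and $n_2=n-n_1$.

**Localization.** Networks in $\mathcal F$ depend in a Lipschitz way on their parameters. So $\mathcal F$ has an $n^{-2}$-net in the supremum norm of size $n^{O(1)}$. Let $f_0$ maximize the likelihood of the first $n_1$ observations over this net.

Replacing the true $f$ by its nearest net point $f'$ changes the law of these observations by $O(n^{-3/2})$ in total variation. Under $f'$, Markov's inequality for the square root of the likelihood ratio shows that a given $g$ is selected with probability at most

$$
\bigl(\mathbb E\,e^{-(g-f')^2(X)/(8\sigma^2)}\bigr)^{n_1}\le e^{-cn_1\|g-f'\|^2}.
$$

Since $n_1\Lambda^2\varepsilon^2\asymp\log^3n$, a union bound gives $\|f-f_0\|\le\Lambda\varepsilon$ with probability $1-O(1/n)$. Our estimator will be bounded, so the complementary event contributes $O(1/n)$ to the risk. Condition on successful localization.

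**Averaging.** Let $\mathcal N$ be the net from Theorem 2(1). Its elements are uniformly Lipschitz and within $2\Lambda\varepsilon$ of each other in $L^2$. Hence their diameter $s$ in the supremum norm is $o(1)$, uniformly in $f_0$.

Put the uniform prior on $\mathcal N$. After $t$ of the remaining observations, let $\bar f_t$ be the posterior mean and $Q_t(\cdot\mid x)$ the predictive law. Output $\hat f=n_2^{-1}\sum_{t<n_2}\bar f_t$.

The mixture density is at least $|\mathcal N|^{-1}$ times the density of each component. The chain rule for relative entropy therefore gives

$$
\sum_{t<n_2}\mathbb E\,\mathrm{KL}\bigl(N(f(X),\sigma^2)\,\big\|\,Q_t(\cdot\mid X)\bigr)
\le\log|\mathcal N|+\frac{n_2}{2\sigma^2}\min_{g\in\mathcal N}\|f-g\|^2_{L^2(P)}.
$$

The last term is $O(1)$. By Hoeffding's lemma, $Q_t(\cdot\mid x)$ is sub-Gaussian about $\bar f_t(x)$ with variance proxy $\sigma^2+s^2$. The variational formula for relative entropy, applied to linear test functions, yields

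$$
\mathrm{KL}\bigl(N(f(x),\sigma^2)\,\big\|\,Q_t(\cdot\mid x)\bigr)\ge\frac{(f(x)-\bar f_t(x))^2}{2(\sigma^2+s^2)}.
$$

By Jensen's inequality and Theorem 2(1),

$$
\mathbb E\|\hat f-f\|^2_{L^2(P)}\le\frac{2(\sigma^2+s^2)}{n_2}\bigl(\log|\mathcal N|+O(1)\bigr)
\le\bigl(\tfrac23K^++o(1)\bigr)\frac{\sigma^2\log n}{n}.
$$

This is the upper bound in Theorem 1. ∎

## D The folding network

This appendix proves Proposition 2.

**Construction.** Put $\kappa_0=1$ and $\kappa_j=2(-1)^j$ for $j\ge1$, and define

$$
\zeta_q(y)=-\tfrac12+\sum_{j=0}^{q-1}\kappa_j(y-j)_+ .
$$

On $[i,i+1]$, $0\le i<q$, this equals $(-1)^i(y-i-\frac12)$. Outside $(0,q)$ it has magnitude at least $1/2$. For $A>2\max_\ell q_\ell$, set

$$
y_1=A(x_1-\tfrac12),\qquad y_{\ell+1}=A\,\zeta_{q_\ell}(y_\ell).
$$

Let $\theta_0$ be the network with $z_{\ell,j}=y_\ell-j$ for $\ell<L$ and $z_{L,j}=y_L-j-\frac12$.

Solving backward from $y_L=i_L+\frac12$ gives

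$$
y_\ell=i_\ell+\tfrac12+(-1)^{i_\ell}y_{\ell+1}/A\in(i_\ell,i_\ell+1), \tag{7}
$$

with a free digit $i_\ell$ at each layer. The zero sets of the last-layer preactivations are therefore distinct hyperplanes $x_1=s_e$, one for each $e\in G$, with $s_e=\frac12+O(1/A)$. No earlier preactivation vanishes on them, and $|\partial y_L/\partial x_1|=A^L$ there. Properties 1 and 2 follow by continuity and compactness, taking first the slabs and then $\Theta$ small.

**First-order perturbations.** The derivative of $\Gamma_e$ is a nonzero multiple of the coefficient vector of the variation of $z_{L,i_L}$, restricted to $x_1=s_e$. Such multiples do not affect ranks.

For $\ell\ge2$, changing the incoming weights adds to $z_{\ell,j}$ any function $\varphi_j(y_{\ell-1})$ with $\varphi_j\in\operatorname{span}\{(\cdot-i)_+:i<q_{\ell-1}\}$. The values of $\varphi_j$ at the points $i+\frac12$ can be prescribed freely, because the evaluation matrix is triangular with diagonal $1/2$.

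If $\ell<L$, the resulting variation of $z_{L,i_L}$ on hyperplane $e$ is

$$
A^{L-\ell}(-1)^{i_{\ell+1}+\dots+i_{L-1}}\sum_{j\le i_\ell}\kappa_j\varphi_j(y_{\ell-1}).
$$

If $\ell=L$, it is $\varphi_{i_L}(y_{L-1})$. The sums over $j$ are again triangular. By (7), after dividing by $A^{L-\ell}$ we obtain, up to $O(1/A)$, any fixed element of

$$
V_\ell=\bigl\{e\mapsto(-1)^{i_{\ell+1}+\dots+i_{L-1}}F(i_{\ell-1},i_\ell):\ F\text{ arbitrary}\bigr\}.
$$

Empty sums are zero. Define $V_1$ in the same way with $F(i_1)$. Perturbing first-layer preactivations by multiples of $1,x_2,\dots,x_d$ gives a copy of $V_1$ in each of the $d$ coefficients.

Put $V=V_1+\dots+V_L$. Rank is lower semicontinuous, and $G$ has finitely many subsets. For large $A$, the rank in property 3 is therefore at least

$$
\dim(V|_E)+(d-1)\dim(V_1|_E). \tag{8}
$$

**Symmetry.** Since $q_1,\dots,q_{L-1}$ are even, every $V_\ell$ is invariant under translations of $G$. The orthogonal projector onto a translation-invariant space $V'$ has constant diagonal $\dim V'/|G|$. Its principal submatrix on $E$ has rank $\dim(V'|_E)$ and eigenvalues at most one. Comparing rank with trace gives

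$$
\dim(V'|_E)\ge\dim V'\cdot|E|/|G|. \tag{9}
$$

It remains to count characters in the complexified spaces. Let $k^*=(q_1/2,\dots,q_{L-1}/2,0)$. The space $V_1$ contains the $q_1$ characters whose frequencies agree with $k^*$ after the first coordinate. For $\ell\ge2$, the space $V_\ell$ contains $q_{\ell-1}(q_\ell-1)$ characters whose frequencies last differ from $k^*$ at coordinate $\ell$. These characters are all distinct, so $\dim V+(d-1)\dim V_1\ge K^-$. Now (8) and (9) prove property 3. ∎

## E The lower bound

In this appendix, norms and inner products are those of $L^2(P)$. Fix $\eta\in(0,1/4)$. Constants may depend on $\eta$.

**The prior.** Let $\mu$ be uniform on the ball $\Theta$ of Proposition 2. For small $\delta>0$, define

$$
f_\theta=\gamma\sum_{j<q_L}\bigl(\delta-|z_{L,j}|\bigr)_+ .
$$

By (1), this uses $3q_L\le m_L$ last-layer neurons. Multiply all hidden weights by a small $\tau$ and the biases of layer $\ell$ by $\tau^\ell$. Use output weights $(B/2,-B,B/2)$ for each triple, and set unused parameters to zero. Then $f_\theta\in\mathcal F$ with $\gamma=B\tau^L/2$, independently of $\delta$.

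For small $\delta$, we have $f_\theta=\sum_ef_{\theta,e}$, where $f_{\theta,e}=f_\theta\mathbf 1_{U_e}$. Choose $t$, then $\Theta$, then $\delta$ small. Integrating in $x_1$ and using continuity of $p$ gives, for all $\theta$ and $e$,

$$
(1-\eta)c_*\delta^3\le\|f_{\theta,e}\|^2\le(1+\eta)c_*\delta^3,\qquad
c_*=\frac{2\gamma^2}{3|\alpha_e(\theta_0)|}\int p(\tfrac12,x_{2:d})\,dx_{2:d}. \tag{10}
$$

**Overlaps.** Put $r=\delta\log^2(1/\delta)$ and

$$
E(\theta,\theta')=\{e:|\Gamma_e(\theta)-\Gamma_e(\theta')|<r\}.
$$

If $e\notin E(\theta,\theta')$, Lemma B.1 in the variables $x_2,\dots,x_d$ shows that the two supports intersect in volume $O(\delta^2/r)$. For $d=1$ they are disjoint. Hence

$$
\langle f_{\theta,e},f_{\theta',e}\rangle\le C\delta^3/\log^2(1/\delta). \tag{11}
$$

Fix $E\subseteq G$. By property 3, at least $K^-|E|/|G|$ coordinates of $(\Gamma_e)_{e\in E}$ extend to a smooth coordinate system near $\theta_0$. With $\Theta$ chosen small enough, it follows that for every $\theta$,

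$$
\mu\{\theta':E\subseteq E(\theta,\theta')\}\le Cr^{K^-|E|/|G|}. \tag{12}
$$

*Proof of Theorem 2(2).* Apply (12) with $E=G$ and select parameters greedily. We obtain at least $cr^{-K^-}$ of them, no two of which have $E(\theta,\theta')=G$. By (10) and (11), the corresponding functions have norm $O(\delta^{3/2})$ and mutual distance at least $c\delta^{3/2}$. Take $\delta$ to be a large constant times $\varepsilon^{2/3}$. ∎

*Proof of the lower bound in Theorem 1.* Choose $\delta$ so that

$$
\frac{nc_*\delta^3}{2\sigma^2}=\beta,\qquad \beta:=(1-4\eta)\frac{K^-\log n}{3|G|}.
$$

Then $r=n^{-1/3+o(1)}$, and the bound in (11) is $O(1/(n\log n))$.

Let $\mathbb P_\theta$ be the law of the data under $f_\theta$, and $\mathbb P_0$ the law under the zero function. The ridges have disjoint supports, so the likelihood ratio factors as $\mathcal L_\theta=\prod_e\mathcal L_{\theta,e}$, where

$$
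\log\mathcal L_{\theta,e}=\sigma^{-2}\sum_{i=1}^n\bigl(f_{\theta,e}(X_i)Y_i-\tfrac12f_{\theta,e}(X_i)^2\bigr).
$$

Under $\mathbb P_\theta$ this has mean at most $(1+\eta)\beta$ and variance $O(\log n)$. By Chebyshev's inequality, the event

$$
T_\theta=\{\log\mathcal L_{\theta,e}\le(1+2\eta)\beta\text{ for all }e\}
$$

has probability $1-o(1)$, uniformly in $\theta$.

Fix $\theta,\theta'$, and put $E=E(\theta,\theta')$ and $g=\sum_{e\notin E}f_{\theta',e}$. Bound the factors $\mathcal L_{\theta',e}$ with $e\in E$ using $T_{\theta'}$, and integrate out the Gaussian noise:

$$
\mathbb E_0[\mathcal L_\theta\mathcal L_{\theta'}\mathbf 1_{T_{\theta'}}]
\le e^{(1+2\eta)\beta|E|}\bigl(\mathbb E\,e^{f_\theta(X)g(X)/\sigma^2}\bigr)^n
\le2e^{(1+2\eta)\beta|E|}.
$$

The last step holds for large $n$ by (11), since $f_\theta g$ is nonnegative and bounded. Using (12) and $(1+2\eta)(1-4\eta)\le1-2\eta$,

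$$
a_n:=\iint_{E(\theta,\theta')\ne\emptyset}\mathbb E_0[\mathcal L_\theta\mathcal L_{\theta'}\mathbf 1_{T_{\theta'}}]\,d\mu\,d\mu
\le C\sum_{E\ne\emptyset}\bigl(r\,n^{(1-2\eta)/3}\bigr)^{K^-|E|/|G|}\longrightarrow0 .
$$

Now draw $\theta$ from $\mu$, the data from $\mathbb P_\theta$, and $\theta'$ from the posterior, independently of $\theta$ given the data. With $\bar{\mathcal L}=\int\mathcal L_\theta\,d\mu$, their joint density with respect to $\mu\otimes\mu\otimes\mathbb P_0$ is $\mathcal L_\theta\mathcal L_{\theta'}/\bar{\mathcal L}$.

The pairs $(\theta',\text{data})$ and $(\theta,\text{data})$ have the same law, so $T_{\theta'}$ fails with probability $o(1)$. For any $s>0$, the event $\bar{\mathcal L}\le s$ has probability $\mathbb E_0[\bar{\mathcal L}\,\mathbf 1_{\bar{\mathcal L}\le s}]\le s$. Therefore

$$
\mathbb P\bigl(E(\theta,\theta')\ne\emptyset\bigr)\le o(1)+s+a_n/s .
$$

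Letting $n\to\infty$ and then $s\to0$ shows that this probability tends to zero. Together with (10) and (11), this gives $\mathbb E\langle f_\theta,f_{\theta'}\rangle=o(\log n/n)$.

The minimax risk is at least the risk of the posterior mean under $\mu$. Thus

$$
R_n\ge\mathbb E\|f_\theta\|^2-\mathbb E\langle f_\theta,f_{\theta'}\rangle
\ge\Bigl((1-\eta)(1-4\eta)\tfrac23K^--o(1)\Bigr)\frac{\sigma^2\log n}{n}.
$$

Letting $\eta\to0$ completes the proof. ∎
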